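# Training Dynamics of Softmax Self-Attention: A Short Proof via Monotone Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a recent excess risk bound for a softmax self-attention layer trained on linear regression by preconditioned gradient descent. The proof rests on two facts. First, the spectral initialization already has excess risk of order $1/n$, up to logarithms. Second, on a fixed compact set, any parameters whose training objective is no larger than the initial one are equally accurate. It therefore suffices to check that gradient descent never increases its objective, and no convexity or contraction estimate is needed. The resulting bound is stronger than the original. It has fewer logarithmic factors, has no optimization error term, holds for all iterations at once, and covers every nonzero regression matrix.

## 1. Introduction

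Finite-sample guarantees for training softmax self-attention are difficult to obtain, because every prediction depends nonlinearly on the whole sample. Anonymous (2026, Theorem 1) gives such a guarantee for Gaussian linear regression. It concerns $m$ steps of a spectrally initialized, preconditioned gradient method on $n$ samples. For a small enough step size, with probability $1-\delta$ and for all sufficiently large $n$, the excess risk satisfies

$$
L(\theta_m)-L^\star\le K_1\frac{\log^5(n)\log^2(mn/\delta)}{n}+K_2e^{-K_3m}. \tag{1}
$$

The proof takes about thirty pages and twenty-three auxiliary statements. It describes the manifold of population minimizers and, following Tu et al. (2016), establishes one-point strong convexity and smoothness near that manifold. It then transfers these properties to the sample using Pisier's inequality and Gaussian integration by parts. The current version of the preprint with the same title (Goel et al., 2026) treats a different, multilayer algorithm. It combines uniform gradient concentration with a Polyak–Łojasiewicz inequality. Both arguments show that an error contracts at every step.

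Several of our ingredients have precedents. The linearity of attention on Gaussian tokens appears in Castin et al. (2025). Bohbot et al. (2025) use chaining to prove that the attention map converges uniformly on balls, and Boursier and Boyer (2025) prove concentration of its outputs and gradients. Deriving a rate from a comparison of objective values is the "basic inequality" method for least squares (van de Geer, 2000). Confining a descent method to a sublevel set is the idea behind the capture theorem (Bertsekas, 1999). We prove everything we need from these works.

### 1.1. Main Contributions

We show that (1) does not require contraction. Let $Q$ be the regularized population excess loss, and let $F$ be the training objective minus a constant. We prove that, on a fixed compact set,

$$
|F-Q|\le \tfrac12Q+O(\varepsilon^2),\qquad \varepsilon^2=\operatorname{polylog}(n)/n.
$$

The initial point has $Q=O(\varepsilon^2)$, and small gradient steps do not increase $F$. Hence $Q=O(\varepsilon^2)$ at all times.

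Section 3 records the facts about the population loss that we use, and Section 4 states the theorem. The proof, in Appendices A–C, consists of one induction and four short lemmas. Its only external tools are the scalar Bernstein inequality, the Gaussian tail bound, and the covering number of a ball. Appendix D is not part of the proof. It shows that the same estimates also give geometric convergence from less accurate initial points.

## 2. Model

Let $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $z_i\sim\mathcal N(0,\Omega)$ in $\mathbb R^p$ be mutually independent, and let $y_i=Mx_i+z_i$. We assume that $\Sigma\succ0$ and $M\ne0$. The original proof needs more, since its strong convexity constant is positive only when $\Sigma\succ0$ and $M$ has rank $d$. Some condition is necessary, because the algorithm divides by zero when $M=0$ and $\Omega=0$.

An attention layer with weights $A\in\mathbb R^{p\times d}$ and $B\in\mathbb R^{d\times d}$ maps a query $x$ to $A\mu(B^\top x)$, where

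$$
\mu(u)=\frac{\sum_{j=1}^n e^{u^\top x_j}x_j}{\sum_{j=1}^n e^{u^\top x_j}}.
$$

Its empirical and population losses are

$$
\hat L(A,B)=\frac1{2n}\sum_{i=1}^n\|A\mu(B^\top x_i)-y_i\|^2,
$$

$$
L(A,B)=\frac12\,\mathbb E_{x,z}\left\|A\frac{\mathbb E_{x'}[e^{x^\top Bx'}x']}{\mathbb E_{x'}[e^{x^\top Bx'}]}-Mx-z\right\|^2,
$$

where $x,x'\sim\mathcal N(0,\Sigma)$ and $z\sim\mathcal N(0,\Omega)$ are fresh independent draws.

Unmarked norms and inner products are Euclidean (Frobenius for matrices and tensors). We set $\|f\|_{C^k(\mathcal U)}=\max_{0\le j\le k}\sup_{\mathcal U}\|\nabla^jf\|$. Unless stated otherwise, constants depend only on $M,\Sigma,\Omega$ and their dimensions. We write $a\lesssim b$ when $a\le Cb$ for such a constant $C$.

## 3. Structure of the population loss

Taking the logarithmic gradient of $\mathbb E e^{u^\top x'}=e^{u^\top\Sigma u/2}$ shows that the ratio inside $L$ equals $\Sigma B^\top x$. As in Anonymous (2026), this gives

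$$
L(A,B)=L^\star+\tfrac12\|(A\Sigma B^\top-M)\Sigma^{1/2}\|^2,\qquad L^\star=\tfrac12\operatorname{Tr}\Omega.
$$

The algorithm works with a pair $\theta=(\tilde A,\tilde B)$, stacked as a $(p+d)\times d$ matrix, and outputs weights of the form $(s\tilde A,s^{-1}\tilde B)$. The population loss of these weights is $L(\theta)$ for every $s>0$. Define

$$
E=\tilde A\Sigma\tilde B^\top-M,\qquad D=\Sigma^{1/2}(\tilde A^\top\tilde A-\tilde B^\top\Sigma\tilde B)\Sigma^{1/2},
$$

$$
Q(\theta)=\tfrac12\|E\Sigma^{1/2}\|^2+\tfrac18\|D\|^2\ \ge\ L(\theta)-L^\star.
$$

The polynomial $Q$ has compact sublevel sets. To see this, put $X=\tilde A\Sigma^{1/2}$ and $Y=\Sigma^{1/2}\tilde B\Sigma^{1/2}$. A bound on $Q$ bounds both $XY^\top=(E+M)\Sigma^{1/2}$ and $D=X^\top X-Y^\top Y$. It therefore bounds

$$
\|X^\top X\|^2+\|Y^\top Y\|^2=\|D\|^2+2\|XY^\top\|^2.
$$

We will work on the compact set

$$
\mathcal K=\{Q\le2\kappa\},\qquad \kappa=\tfrac18\|M\Sigma^{1/2}\|^2>0.
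$$

Since $\tilde B=0$ forces $Q\ge4\kappa$, the matrix $\tilde B$ is nonzero throughout $\mathcal K$.

## 4. Main Result

We analyze the algorithm of Anonymous (2026) without modification.

> **Algorithm 1.** The inputs are $n$ samples, a step size $\eta$, a budget $m$, and a failure probability $\delta$.
>
> 1. Compute $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$, $\hat M=\frac1n\sum_iy_ix_i^\top\hat\Sigma^{-1}$, and a singular value decomposition $\hat M\hat\Sigma^{1/2}=\hat U\hat\Gamma\hat V^\top$.
> 2. Start from $\tilde A_0=\hat U\hat\Gamma^{1/2}\hat\Sigma^{-1/2}$ and $\tilde B_0=\hat\Sigma^{-1/2}\hat V\hat\Gamma^{1/2}\hat\Sigma^{-1/2}$.
> 3. Set $q=\max(2,\log(1/\delta))$ and
> $$\hat\nu=\max\Big(1,\sqrt{\operatorname{Tr}\hat\Sigma}+2\sqrt{2\|\hat\Sigma\|_{\rm op}\log n}\Big),\qquad \hat\gamma=\tfrac12\hat\nu^{-1}q^{-1/2}\|\hat\Sigma\|_{\rm op}^{-1/2}.$$
> 4. As functions of $\theta$, define $A=\hat\gamma^{-1}\|\tilde B\|\tilde A$, $B=\hat\gamma\tilde B/\|\tilde B\|$, and
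> $$\hat D=\hat\Sigma^{1/2}(\tilde A^\top\tilde A-\tilde B^\top\hat\Sigma\tilde B)\hat\Sigma^{1/2},\qquad \tilde Q(\theta)=\hat L(A,B)+\tfrac18\|\hat D\|^2.$$
> 5. With $H=\operatorname{diag}(I_p,\hat\Sigma^{-1})$, iterate $\theta_{t+1}=\theta_t-\eta H\nabla\tilde Q(\theta_t)$. Return the weights $(A,B)$ at $\theta_m$.

Here $\hat\Gamma$ and $\hat V$ are $d\times d$. If $p<d$, we pad $\hat U$ and $\hat\Gamma$ with zeros.

**Theorem 1** *There are constants $K,N$, and a number $\eta_0>0$ depending only on $M$ and $\Sigma$, with the following property. Fix $\delta\in(0,1)$ and $\eta\in(0,\eta_0]$. With probability at least $1-\delta$, for all $n\ge N/\delta$ and all $m\ge0$, Algorithm 1 is well defined on the first $n$ samples and*

$$
L(\theta_m)-L^\star\le K\,\frac{\log^2(n)\max(2,\log(1/\delta))}{n}.
$$

To recover (1), enlarge $N$ so that $N\ge8$ and $\log^3N\ge K$. Then $q\le\log n$, and our bound is at most $\log^6(n)/n$. Thus (1) holds for every $m\ge1$, with $K_1=1$ and any $K_2,K_3\ge0$.

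## Appendix A. Optimization

In all the appendices we assume $n\ge N/\delta$ with $N\ge8$, and we set

$$
\tau=\sqrt{\frac{\log n}{n}},\qquad \varepsilon=\tau\sqrt{q\log n},\qquad F(\theta)=\tilde Q(\theta)-\frac1{2n}\sum_i\|z_i\|^2.
$$

Since $\tau\le\varepsilon\le\sqrt{\log^3(n)/n}$, enlarging $N$ makes $\tau$ and $\varepsilon$ as small as we wish, uniformly in $\delta$. Note that $\nabla F=\nabla\tilde Q$.

### A.1. Proof of Theorem 1

**Proof** We work on the event of Lemma 3. For large $N$, the probability that it fails for some $n\ge N/\delta$ is at most $\sum_{n\ge N/\delta}Cn^{-2}\le\delta$.

The compact set $\{Q\le\kappa\}$ lies in the interior of $\mathcal K$. Choose $b\in(0,1]$ so that its closed $b$-neighborhood lies in $\mathcal K$, and put

$$
\lambda=1+2\|\Sigma^{-1}\|_{\rm op},\qquad \Lambda=1+\|Q\|_{C^2(\mathcal K)},\qquad \eta_0=\frac b{\lambda\Lambda}.
$$

For large $N$, Lemma 3 gives $0\prec H\preceq\lambda I$, and Lemma 2 gives

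$$
\|F\|_{C^2(\mathcal K)}\le\Lambda,\qquad |F-Q|\le\tfrac12Q+C_0\varepsilon^2\quad\text{on }\mathcal K. \tag{2}
$$

By Lemma 5, the number $\ell=3Q(\theta_0)+4C_0\varepsilon^2$ satisfies $\ell\lesssim\varepsilon^2$. In particular, $\ell\le\kappa$ for large $N$.

We show by induction that $Q(\theta_t)\le\ell$ and $F(\theta_t)\le F(\theta_0)$. Both hold at $t=0$. Suppose they hold at $t$. The step $v=-\eta H\nabla F(\theta_t)$ has length at most $\eta\lambda\Lambda\le b$, so the segment from $\theta_t$ to $\theta_{t+1}$ lies in $\mathcal K$. Taylor's theorem and $1/(\eta\lambda)\ge\Lambda$ give

$$
F(\theta_{t+1})\le F(\theta_t)-\frac1\eta\langle H^{-1}v,v\rangle+\frac\Lambda2\|v\|^2\le F(\theta_t)\le F(\theta_0).
$$

Applying (2) at $\theta_{t+1}$ and then at $\theta_0$, we obtain

$$
Q(\theta_{t+1})\le2F(\theta_{t+1})+2C_0\varepsilon^2\le2F(\theta_0)+2C_0\varepsilon^2\le\ell.
$$

This closes the induction. Every iterate lies in $\mathcal K$, where $\tilde B\neq0$, so the algorithm is well defined. Finally, $L(\theta_m)-L^\star\le Q(\theta_m)\le\ell\lesssim q\log^2(n)/n$. ■

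### A.2. Comparison of the empirical and population losses

**Lemma 2** *There is a constant $C_0$ such that, on the event of Lemma 3,*

$$
\|F-Q\|_{C^2(\mathcal K)}\lesssim\varepsilon,\qquad |F-Q|\le\tfrac12Q+C_0\varepsilon^2\quad\text{on }\mathcal K.
$$

**Proof** The labels (a)–(d) refer to Lemma 3. Define

$$
r(u)=\mu(u)-\Sigma u,\qquad e_i(\theta)=A\,r(B^\top x_i),\qquad Z=\frac1n\sum_iz_ix_i^\top.
$$

Since $A\Sigma B^\top=\tilde A\Sigma\tilde B^\top$, the $i$th residual is $A\mu(B^\top x_i)-y_i=Ex_i+e_i-z_i$. Expanding the squares gives

$$
F-Q=\langle E,G\rangle+\frac14\langle D,\Delta\rangle+\frac18\|\Delta\|^2+\frac1{2n}\sum_i\|e_i\|^2-\frac1n\sum_i\langle z_i,e_i\rangle, \tag{3}
$$

where

$$
G=\frac12E(\hat\Sigma-\Sigma)-Z+\frac1n\sum_ie_ix_i^\top,\qquad \Delta=\hat D-D.
$$

We claim that each of $e_i$, $G$ and $\Delta$ has $C^2(\mathcal K)$ norm $\lesssim\varepsilon$. Because $\mathcal K$ is compact and avoids $\tilde B=0$, and $\|\hat\gamma x_i\|\le\rho$ by (b), the maps

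$$
\hat\gamma A=\|\tilde B\|\tilde A,\qquad B^\top x_i=\|\tilde B\|^{-1}\tilde B^\top(\hat\gamma x_i)
$$

have $C^2(\mathcal K)$ norm $\lesssim1$. The second takes values in the ball of radius $\rho$. The chain rule, (c) and (b) therefore give $\|e_i\|_{C^2(\mathcal K)}\lesssim\hat\gamma^{-1}\tau\lesssim\varepsilon$. The claim for $G$ now follows from (a). So does the claim for $\Delta$, because $S^{1/2}(\tilde A^\top\tilde A-\tilde B^\top S\tilde B)S^{1/2}$ is smooth in $(\theta,S)$ for $S\succ0$.

Since $E$ and $D$ are fixed polynomials and $\frac1n\sum_i\|z_i\|\lesssim1$, every term of (3) has $C^2(\mathcal K)$ norm $\lesssim\varepsilon$. This is the first assertion.

For the second, we bound the absolute values of the terms more sharply. The first two are $\lesssim\varepsilon\sqrt Q$, since $\|E\|+\|D\|\lesssim\sqrt Q$. The next two are $\lesssim\varepsilon^2$. By (d), the last satisfies

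$$
\Big|\frac1n\sum_i\langle z_i,e_i\rangle\Big|=\Big|\Big\langle A,\frac1n\sum_iz_i\,r(B^\top x_i)^\top\Big\rangle\Big|\lesssim\hat\gamma^{-1}\tau^2\lesssim\varepsilon^2.
$$

Hence $|F-Q|\le C(\varepsilon\sqrt Q+\varepsilon^2)\le\frac12Q+C_0\varepsilon^2$. ■

## Appendix B. Concentration

**Lemma 3** *There are constants $\rho,C$ such that, if $N$ is large enough, the following hold with probability at least $1-Cn^{-2}$:*

*(a) $\|\hat\Sigma-\Sigma\|+\|Z\|\lesssim\tau$ and $\frac1n\sum_i(\|x_i\|+\|z_i\|)\lesssim1$. In particular, $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$.*

*(b) $\hat\gamma^{-1}\tau\lesssim\varepsilon$ and $\max_i\|\hat\gamma x_i\|\le\rho$.*

*(c) $\|r\|_{C^2(\{\|u\|\le\rho\})}\lesssim\tau$.*

*(d) $\sup_{\|B\|\le\hat\gamma}\big\|\frac1n\sum_iz_i\,r(B^\top x_i)^\top\big\|\lesssim\tau^2$.*

We deduce this from a standard uniform law of large numbers, whose proof we include.

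**Lemma 4** *Let $\xi_1,\dots,\xi_n$ be independent random real $C^1$ functions on a closed ball $\mathcal B\subset\mathbb R^k$ of radius $R$. Suppose that $T_j=\|\xi_j\|_{C^1(\mathcal B)}$ satisfies $\mathbb ET_j^{12}\le\omega$ for all $j$, where $\omega\ge1$. Then, for some $C$ depending only on $k,R,\omega$,*

$$
\Pr\Big(\sup_{u\in\mathcal B}\Big|\frac1n\sum_j\big(\xi_j(u)-\mathbb E\xi_j(u)\big)\Big|>C\tau\Big)\le Cn^{-2}.
$$

**Proof** Replace $\xi_j$ by zero whenever $T_j>n^{1/4}$. By Markov's inequality, the probability that any replacement occurs is at most $\omega n^{-2}$. Each mean changes by at most $\mathbb E[T_j\mathbf 1\{T_j>n^{1/4}\}]\le\omega n^{-11/4}$. We may therefore assume that $T_j\le n^{1/4}$.

Bernstein's inequality (Vershynin, 2018, Theorem 2.8.4) states that independent centered variables $\zeta_j$ with $|\zeta_j|\le\beta$ and $\mathbb E\zeta_j^2\le\omega$ satisfy

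$$
\Pr\Big(\Big|\frac1n\sum_j\zeta_j\Big|>s\Big)\le2\exp\Big(-\frac{ns^2}{2\omega+2\beta s/3}\Big).
$$

For fixed $u$, apply it to $\zeta_j=\xi_j(u)-\mathbb E\xi_j(u)$ with $\beta=2n^{1/4}$ and $s=4\omega(k+2)\tau$. Since $n^{1/4}\tau\le1$, the right side is at most $2n^{-k-2}$.

Now take a union bound over an $(R/n)$-net of $\mathcal B$ with at most $(3n)^k$ points (Vershynin, 2018, Corollary 4.2.13). The centered average is $2n^{1/4}$-Lipschitz, so passing from the net to $\mathcal B$ costs at most $2Rn^{-3/4}\le2R\tau$. ■

**Proof of Lemma 3** Each step below discards an event of probability $\lesssim n^{-2}$.

(a) Apply Lemma 4 to $\|x_i\|+\|z_i\|$ and to the entries of $x_ix_i^\top$ and $z_ix_i^\top$, regarded as constant functions.

(b) By (a), $\hat\gamma^{-1}$ lies between two positive constant multiples of $\sqrt{q\log n}$. Each coordinate of each $x_i$ exceeds $\sqrt{6\|\Sigma\|_{\rm op}\log n}$ in absolute value with probability at most $2n^{-3}$. A union bound gives $\max_i\|x_i\|\lesssim\sqrt{\log n}$, and both claims follow.

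(c) Observe that $r=\nabla h/h$, where

$$
h=\frac1n\sum_j\psi_j,\qquad \psi_j(u)=\exp\big(u^\top x_j-\tfrac12u^\top\Sigma u\big),\qquad \mathbb E\psi_j\equiv1.
$$

For $\|u\|\le\rho$, the partial derivatives of $\psi_j$ of order at most four are bounded by $C(1+\|x_j\|)^4e^{\rho\|x_j\|}$. This variable has finite moments of all orders. We may thus differentiate under the expectation and apply Lemma 4 to each partial derivative of order zero to three. This gives $\|h-1\|_{C^3}\lesssim\tau$ on the ball. For large $N$ we have $h\ge\frac12$ there, and the quotient rule yields $\|r\|_{C^2}\lesssim\tau$.

(d) Properties (b) and (c) involve only the covariates. Condition on covariates that satisfy them, which fixes $r$ and $\hat\gamma$. On the unit ball of $\mathbb R^{d\times d}$, the functions

$$
W\mapsto\tau^{-1}z_i\,r(\hat\gamma W^\top x_i)^\top
$$

are then independent and centered, with $C^1$ norm $\lesssim\|z_i\|$. By Lemma 4, applied to each entry, their average is uniformly $\lesssim\tau$. Multiply by $\tau$ and put $B=\hat\gamma W$. ■

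## Appendix C. Initialization

**Lemma 5** *On the event of Lemma 3, $Q(\theta_0)\lesssim\tau^2$.*

**Proof** We have $\hat M=M+Z\hat\Sigma^{-1}$, so (a) gives $\|\hat\Gamma\|=\|\hat M\hat\Sigma^{1/2}\|\lesssim1$ and hence $\|\theta_0\|\lesssim1$. Substituting the definition of $\theta_0$ shows that $\tilde A_0\hat\Sigma\tilde B_0^\top=\hat M$ and $\tilde A_0^\top\tilde A_0=\tilde B_0^\top\hat\Sigma\tilde B_0$. Consequently,

$$
E(\theta_0)=Z\hat\Sigma^{-1}+\tilde A_0(\Sigma-\hat\Sigma)\tilde B_0^\top,\qquad
D(\theta_0)=\Sigma^{1/2}\tilde B_0^\top(\hat\Sigma-\Sigma)\tilde B_0\Sigma^{1/2}.
$$

By (a), both have norm $\lesssim\tau$. ■

The proof of Theorem 1 is now complete.

## Appendix D. Other initial points

The exponential term in (1) becomes relevant if the spectral initialization is replaced by a rougher one. Under the rank condition of the original proof, Lemma 2 handles this case as well.

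**Theorem 6** *Suppose that $M$ has rank $d$, and let $\sigma=\sigma_{\min}(M\Sigma^{1/2})$. There are constants $c,C>0$ such that the following holds on the event of Lemma 3, if $N$ is large enough. For every $\eta\in(0,\eta_0]$ and every initial point with $Q(\theta_0)\le\sigma^2/8$, the iteration of Algorithm 1 satisfies*

$$
Q(\theta_m)\le e^{-c\eta m}Q(\theta_0)+C\varepsilon^2\qquad\text{for all }m\ge0.
$$

**Proof** Use the coordinates $X,Y$ of Section 3 and put $J=XY^\top-M\Sigma^{1/2}$. On the compact set $\{Q\le\sigma^2/8\}$ we have $\|J\|\le\sigma/2$. Thus $XY^\top$ has rank $d$, the square matrix $Y$ is invertible, and $\sigma_{\min}(Y)\gtrsim1$ by compactness.

The gradients are $\nabla_XQ=JY+\frac12XD$ and $\nabla_YQ=J^\top X-\frac12YD$. Since $D$ is symmetric, $\langle JY,XD\rangle=\langle J^\top X,YD\rangle$; this is the cancellation behind the balancing law of Du et al. (2018). Hence

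$$
\|\nabla_XQ\|^2+\|\nabla_YQ\|^2\ge\|JY\|^2+\tfrac14\|YD\|^2\ge2\sigma_{\min}^2(Y)\,Q.
$$

The change of coordinates is linear and invertible, so $\|\nabla Q\|^2\gtrsim Q$ on this set.

We conclude as in Polyak (1963). Suppose that $Q(\theta_t)\le\sigma^2/8$, and write $g=\nabla Q(\theta_t)$ and $\hat g=\nabla F(\theta_t)$. Since $\sigma^2/8\le\kappa$, the next step stays in $\mathcal K$, as in Section A.1. Taylor's theorem, $\eta\lambda\Lambda\le1$, part (a) of Lemma 3, and Lemma 2 give

$$
\begin{aligned}
Q(\theta_{t+1})&\le Q(\theta_t)-\eta\langle g,H\hat g\rangle+\tfrac\eta2\langle\hat g,H\hat g\rangle\\
&=Q(\theta_t)-\tfrac\eta2\langle g,Hg\rangle+\tfrac\eta2\langle\hat g-g,H(\hat g-g)\rangle\\
&\le(1-c\eta)Q(\theta_t)+c\eta\,C\varepsilon^2
\end{aligned}
$$

for constants $c\in(0,1]$ and $C$. We have $c\eta\le1$, and $C\varepsilon^2\le\sigma^2/8$ for large $N$. Hence $Q(\theta_{t+1})\le\sigma^2/8$, and the inequality can be iterated. ■
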